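# Compositional Reinforcement Learning Is Near-Optimal for Weakly Coupled Networks with Transversal Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional reinforcement learning (RL) uses a product of local game values to bound from below the probability that a stochastic network satisfies all its local specifications. This bound can miss the centralized optimum $V^*$ by a factor exponential in the number $N$ of subsystems. We close the gap for weakly coupled networks on arbitrary graphs of bounded degree. We assume finite input sets, initial and transition densities bounded above and below on a compact region, and Lipschitz dependence on the state. We also assume that each isolated subsystem switches transversally between its optimal inputs.

For safety over $T$ steps, there is a coupling threshold that depends only on the constants in these assumptions, and not on $N$ or $T$. Below it, controllers that each solve only a neighborhood of radius $O(\log(NT/\varepsilon))$ succeed with probability at least $(1-\varepsilon)V^*$. A model-free algorithm that uses only subsystem simulators runs such controllers, and estimates $V^*$ to relative error $\varepsilon$, in time polynomial in $N$, $T$ and $1/\varepsilon$. When finite automata are added to the specification, the same holds under a further nondegeneracy condition, with a threshold of order $T^{-2}$ and time $C^T\mathrm{poly}(N/\varepsilon)$. Without transversality, at any small coupling $\eta>0$, approximating $V^*$ within a factor $e^{c\eta N}$ is NP-hard.

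## 1. Introduction

A controller for a large network has to be assembled from solutions of small problems. Lavaei, Perez, Kazemi, Somenzi, Soudjani, Trivedi and Zamani [LPK+22] showed how to do this for unknown continuous-space stochastic systems. Each subsystem learns to play against an adversary that sets its internal inputs, and the product of the game values is a lower bound on the satisfaction probability of the network. They point out that the bound is conservative and that the composed policy need not be optimal. Compositional controller synthesis is also among the open problems in the survey [LSAZ22].

We ask whether a compositional method can reach the *centralized optimum*. That optimum is usually exponentially small in $N$ and in the horizon, so the comparison has to be in relative error.

There are two obstacles. First, with finite input sets, a chain of nearly indifferent subsystems can carry a tiny disturbance arbitrarily far. Second, the objective is a conjunction, so the relevant law is the one conditioned on the success of all subsystems. Under that law even next states are dependent at every distance, and the dependence itself travels along such chains.

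**Contributions.** Under assumptions (A1)–(A3) of Section 3, we prove the following.

1. *Near-optimal composition* (Theorem 3.2). Let each subsystem solve its radius-$r$ neighborhood. For safety at coupling $\eta\le\eta_0$, the loss against the centralized optimum is at most a factor $\exp(NT(\eta/\eta_0)^{r+1})$. For automata specifications, $\eta_0$ becomes $\eta_0/T^2$. Under this smaller threshold we also express $V^*$, with exponentially small error, through optimal values of neighborhoods.
2. *Polynomial-time learning* (Theorem 4.1). Below a constant fraction of these thresholds, a model-free multi-level algorithm attains relative error $\varepsilon$. For safety its cost is polynomial in the horizon as well as in $N$ and $1/\varepsilon$.

We also show that transversality (A2) cannot be dropped. Without it, the exponent in the error of the product bound is optimal up to a constant among polynomial-time methods, unless $\mathrm P=\mathrm{NP}$ (Theorem 3.4).

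The main new tool is Lemma 3.8. It is a Dobrushin-type estimate for the conditioned law, whose influences decay with distance on average but need not do so in the worst case.

**Related Work.** Kazemi et al. [KPS+24] strengthen the product bound with assume-guarantee contracts, but do not bound its distance from the optimum. In networked RL with additive rewards, Qu, Wierman and Li [QWL22] prove spatial decay for a fixed local policy. Zhang et al. [ZQX+23] prove polynomial decay for the optimal entropy-regularized policy. We borrow their plan of finding a class of decaying functions that the Bellman operator preserves. The recent work [ZMSW26] also relies on regularization for global convergence, and [SLQ+23] treats linear-quadratic networks. We know of no earlier guarantee in relative error for the unregularized satisfaction probability of such networks.

The closest technique is the cavity recursion of Gamarnik, Goldberg and Weber [GGW14] for one-shot optimization with independent random rewards. Lemma 3.7 extends their idea to dependent states and long-range interactions. Lemma 3.8 builds on the method of Dobrushin [Dob70] and Föllmer [Föl82]. The algorithm uses the reduction from counting to sampling [JVV86] and multilevel Monte Carlo [Gil08]. Recursive multilevel schemes for Bellman equations appear in [BJKK23]. They enumerate the action set, which is exponentially large here.

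## 2. Preliminaries

Let $[N]=\{1,\dots,N\}$ and $\mu(f)=\int f\,d\mu$. Write $\operatorname{osc}f=\sup f-\inf f$. For a function of several coordinates, $\operatorname{osc}_Pf$ is its oscillation over the coordinates in $P$, viewed as a function of the others. A *$\xi$-maximizer* attains a maximum up to an additive $\xi$. Euclidean spaces carry the maximum norm.

For a signed measure $\sigma$, let $|\sigma|$ be half its total variation. Two probability measures with the same null sets satisfy

$$|\nu-\nu'|\le 1-\exp\big(-\operatorname{osc}\log(d\nu/d\nu')\big).\tag{1}$$

### 2.1. Discrete-Time Stochastic Control Systems

**Definition 2.1.** A *network* has $N$ subsystems. Subsystem $i$ has a state $x_i\in\mathbb R^{n_x}$, a finite input set $U_i$, and a set $\mathcal N_i$ of other subsystems that feed it. Its internal input is $w_i=(x_j)_{j\in\mathcal N_i}$.

Given the current states and inputs, the next states are independent. While all states lie in $X=[0,1]^{n_x}$, the next state of $i$ has a positive density $p_i(y\mid x_i,u_i,w_i)$ on $X$, whose integral may be less than one. The initial states are independent, with positive densities $p_i^0$ on $X$.

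Two subsystems are adjacent in the *interaction graph* if one feeds the other or both feed a third. Let $d$ be the graph distance and $B(k,r)$ the ball of radius $r$ around $k$. Components can be treated separately, so we take the graph to be connected. We also call subsystems *sites*.

### 2.2. Finite-Horizon Specifications

Fix $T\ge1$. The specification $\varphi_i$ requires that $x_i(0),\dots,x_i(T)$ lie in $X$ and that a deterministic finite automaton accept their sequence of measurable labels. If all automata are trivial, we speak of *safety*. Let $V^*$ be the supremum of $\mathbb P^\pi(\varphi)$, where $\varphi=\bigwedge_i\varphi_i$, over all centralized, history-dependent, randomized policies $\pi$.

Let $q$ be the automaton state after reading the current label. By positivity, whether $\varphi_i$ can still hold with positive probability depends only on $q$ and the time. If it can, we call $(x,q)$ *live*. Let $S_i$ be the set of live states and $Z_i=S_i\times U_i$, with the time suppressed. Densities on $S_i$ refer to Lebesgue measure times counting measure.

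### 2.3. Subnetworks and Their Values

Fix nominal states $x_j^\circ\in X$. The *subnetwork* on $B\subseteq[N]$ is obtained by removing the other subsystems and freezing their contributions to internal inputs at $x_j^\circ$. Let $V_B^*$ be its optimal probability for $\bigwedge_{i\in B}\varphi_i$.

We encode removal by an absorbing state $\bot$ with one dummy input, and put $\bar S_i=S_i\cup\{\bot\}$ and $\bar Z_i=Z_i\cup\{\bot\}$. For $z\in\prod_i\bar Z_i$, let $\mathsf p_i^z$ be the law of the next state of $i$ restricted to live states, or $\delta_\bot$ if $z_i=\bot$. The logarithmic optimal values of all subnetworks then obey one Bellman equation:

$$H_t(z)=\log\int e^{M_{t+1}(y)}\prod_i\mathsf p_i^z(dy_i),\qquad M_t(y)=\max_uH_t(y,u),\qquad H_T=0.\tag{2}$$

At time $T$ each input is a dummy. We treat the initial draw as a step from time $-1$, at which each $Z_i$ is a single point. Thus $H_{-1}=\log V_B^*$, where $B$ is the set of sites present. Let $h_{i,t}$ be $H_t$ with all sites except $i$ removed.

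## 3. Problem Definition

### 3.1. Compositional Controller Synthesis

Fix $K\ge2$ and $\eta>0$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $K$.

**(A1) Regularity.** Degrees, input sets and automata have size at most $K$. The densities $p_i$ and $p_i^0$ take values in $[1/K,K]$, and $\log p_i$ is $K$-Lipschitz in $x_i$. In addition, $\operatorname{osc}_{Z_i}h_{i,t}\le\log K$, and each $\mathsf p_i^z$ has mass at least $1/K$.

**(A2) Transversal switching.** Fix $i$, $t$, a live $q$ and inputs $a\ne b$. Consider the points $x$ at which both $a$ and $b$ are $1/K$-maximizers of $h_{i,t}(x,q,\cdot)$. These points are covered by at most $K$ axis-parallel boxes in $X$. On each box, $h_{i,t}(x,q,a)-h_{i,t}(x,q,b)$ is monotone in one coordinate, with slope at least $1/K$ in absolute value.

**(A3) Coupling.** The function $\log\big[p_i(y\mid x_i,u_i,w_i)/p_i(y\mid x_i,u_i,w_i^\circ)\big]$, where $w_i^\circ$ is nominal, has absolute value at most $\eta$. It is $\eta$-Lipschitz in $x_i$ and in each $x_j$, $j\in\mathcal N_i$.

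For safety, the last sentence of (A1) follows from the rest after replacing $K$ by $K^2$. Assumption (A2) concerns isolated subsystems only. By compactness, it holds for some $K$ if the $h_{i,t}$ are continuously differentiable in $x$ and tied optimal inputs have different gradients. Section 5 gives systems for which one $K$ serves all horizons.

**Problem 3.1.** Using solutions of small subnetworks only, synthesize a policy $\pi$ with $\mathbb P^\pi(\varphi)\ge(1-\varepsilon)V^*$, and determine $V^*$ to relative error $\varepsilon$.

In an *$(r,\xi)$-controller*, site $k$ reads the states in $B(k,r)$ at each time $t$. It measurably selects a joint input that is a $\xi$-maximizer of $H_t$ for the subnetwork on that ball, and applies its own component. Different sites need not agree.

**Theorem 3.2.** *There is $\eta_0=\eta_0(K)>0$ with the following property. Assume (A1)–(A3), let $0<\theta\le1$, and suppose that*

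$$\eta\le\eta_0\theta\ \text{ and the specification is safety},\qquad\text{or}\qquad\eta\le\eta_0\theta/T^2.\tag{3}$$

*(a) For $r\ge0$ and $0\le\xi\le1/(2K)$, every $(r,\xi)$-controller $\pi$ satisfies*

$$\mathbb P^\pi(\varphi)\ge V^*\exp\big(-NT(\theta^{r+1}+C\xi)\big).\tag{4}$$

*(b) If $\eta\le\eta_0\theta/T^2$, then with $B_k=B(k,r)\cap[k]$,*

$$\Big|\log V^*-\sum_{k=1}^N\log\frac{V^*_{B_k}}{V^*_{B_k\setminus\{k\}}}\Big|\le N\theta^{r+1}.\tag{5}$$

The proof occupies Sections 3.2–3.4.

**Remark 3.3.** At $r=0$, (5) compares $V^*$ with the product of the isolated values. Each further hop gains a factor $\theta$. By (A3), the product of game values in [LPK+22] is within a factor $e^{2\eta NT}$ of $V^*$, and this order is attained. Take a ring with one input, uniform initial states and $p_i=\frac12e^{\eta(x_{i+1}-1/2)}$. The product of game values is $2^{-NT}e^{-\eta NT/2}$, whereas $V^*\ge2^{-NT}$.

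**Theorem 3.4.** *There are $c,\eta_1>0$ such that, for each fixed $\eta\in(0,\eta_1]$, approximating $V^*$ within a factor $e^{c\eta N}$ is NP-hard. This holds for safety with $T=2$, on explicitly given networks that satisfy (A1) and (A3) with $K=10$.*

*Proof.* Max-Cut is APX-hard on graphs of maximum degree three [AK00]. So for some $c_0>0$ it is NP-hard to approximate within an additive $c_0N$. Given such a graph with edge set $\mathcal E$, let $\mathcal N_i$ be the neighbors of $i$. Take uniform initial states, $U_i=\{\pm1\}$, $x_j^\circ=\frac12$, $b(x)=x-\frac12$, and

$$p_i(y\mid x_i,u_i,w_i)=\tfrac12\big(1+u_ib(y)\big)\exp\Big(-\tfrac\eta2\,b(x_i)\sum_{j\in\mathcal N_i}b(x_j)\Big).$$

Let $W=-\eta\sum_{ij\in\mathcal E}b(x_i)b(x_j)$, and let $\mathbb E_u$ refer to independent coordinates with densities $1+u_ib$. Then

$$V^*=4^{-N}\,\mathbb E_0[e^W]\,\max_u\mathbb E_u[e^W].$$

Split $\mathcal E$ into four matchings. The inequalities of Jensen, Hölder and Hoeffding give $0\le\log\mathbb E_ue^W-\mathbb E_uW\le\eta^2|\mathcal E|/8$. Since $\mathbb E_ub(x_i)=u_i/12$,

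$$\log V^*=-N\log4+\tfrac{\eta}{144}\big(2\,\mathrm{maxcut}-|\mathcal E|\big)+O(\eta^2N).$$

Choose $c$ and $\eta_1$ small compared with $c_0$. ∎

### 3.2. Stability of Optimal Inputs

For $z,z'\in Z_i$ with the same $q$ and $u$, let $\varrho(z,z')=\min\{1,4K|x-x'|\}$. All other distinct points of $\bar Z_i$ are at distance one. On nonnegative matrices we use the submultiplicative norm

$$\|J\|=\max_k\sum_lJ_{kl}\,\theta^{-d(k,l)}.$$

For $k\ne l$, with the other coordinates fixed, the *mixed difference* is

$$\Delta_{kl}H=H(z_k,z_l)-H(z_k',z_l)-H(z_k,z_l')+H(z_k',z_l').$$

Let $\lambda_0>0$ be sufficiently small in terms of $K$, and let $\lambda\le\lambda_0$.

**Definition 3.5.** A continuous function $H$ on $\prod_i\bar Z_i$ is *$\lambda$-local* if the following hold.

- **(L1)** There is a symmetric $J\ge0$ with $\|J\|\le\lambda$ such that $|\Delta_{kl}H|\le J_{kl}\,\varrho(z_k,z_k')$ whenever $z_k,z_k'\ne\bot$.
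- **(L2)** For some $t$, every function $H(\cdot,z_{-k})-h_{k,t}$ is $2\lambda_0$-Lipschitz on $(Z_k,\varrho)$.

It is *fully $\lambda$-local* if (L1) holds without the restriction on $z_k,z_k'$.

For $H=H_t$, (L1) implies (L2) with constant $\lambda$: remove the other sites one at a time. Since $J$ is symmetric, (L1) bounds every mixed difference by $J_{kl}$, except those in which both coordinates switch to or from $\bot$.

Fix a $\lambda$-local $H$. Divide the sites into *pinned* sites, a *boundary* $P$, and *free* sites. Average $H$ over the pinned coordinates with a finitely supported probability measure $\alpha$. Give the free sites the states in $y$, set the boundary to $\tau\in\prod_{p\in P}\bar Z_p$, and maximize over the free inputs.

For a free site $l$, put $\chi_l^{\xi,P,\alpha}(y)=1$ if two $\xi$-maximizers, for the same or different $\tau$, disagree at $l$. Otherwise put it equal to zero. This is the indicator of a closed set. It does not depend on pinned or boundary states, and it increases with $P$. We omit $\xi$ when it is zero, and $\alpha$ when nothing is pinned.

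For a free site $k$, let $m(\zeta,\tau)$ be the maximum when $z_k=\zeta$ is imposed.

**Lemma 3.6.** *Let $\zeta,\zeta'\in Z_k$ and $\beta_s=s\delta_\zeta+(1-s)\delta_{\zeta'}$. Then*

$$\operatorname{osc}_\tau\big[m(\zeta,\tau)-m(\zeta',\tau)\big]\le\varrho(\zeta,\zeta')\Big(\sum_{p\in P}J_{kp}+\sum_{l\ne k\text{ free}}J_{kl}\int_0^1\chi_l^{P,\alpha\otimes\beta_s}(y)\,ds\Big).\tag{6}$$

*The value $\bot$ is also allowed for $\zeta,\zeta'$ if $H$ is fully local, or if $\tau$ ranges over values with a fixed set of removed sites.*

*Proof.* Pin $k$ with $\beta_s$. The resulting value is a maximum of finitely many affine functions of $s$. For almost every $s$, its derivative is the difference between the averaged $H$ at $\zeta$ and at $\zeta'$, evaluated at any maximizer.

Compare this derivative for two boundary values by changing one coordinate at a time. Only boundary sites and sites with $\chi_l^{P,\alpha\otimes\beta_s}=1$ need to change. Apply (L1) to each change and integrate over $s$. ∎

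A law $\mu$ on $\prod_i\bar S_i$ is *regular* if the conditional law of each $y_i$, given $y_{-i}$, has density at most $2K^3$ on $S_i$. Replacing a fixed set of coordinates by $\bot$ preserves regularity.

A *path* $\gamma:k\to P$ is a sequence of distinct sites $k=l_0,\dots,l_n$, not necessarily adjacent, of which only the last lies in $P$. Put $|\gamma|=n$ and $J_\gamma=\prod_jJ_{l_{j-1}l_j}$.

A *monotone family* consists of bounded measurable functions $f_Q\ge0$, indexed by $Q\supseteq P$, that increase with $Q$ and such that $f_Q$ does not depend on $y_Q$.

**Lemma 3.7.** *There is $C_1=C_1(K)$ such that, for every regular $\mu$, monotone family, free site $k$ and $0\le\xi\le1/(2K)$,*

$$\mu\big(\chi_k^{\xi,P,\alpha}f_Q\big)\le C_1\xi\,\mu(f_{Q\cup\{k\}})+\sum_{\gamma:k\to P}C_1^{|\gamma|}J_\gamma\,\mu(f_{Q\cup\gamma}),\tag{7}$$

*where the paths avoid the pinned sites.*

*Proof.* Fix $y_{-k}$, a live $q$ and inputs $a\ne b$. Call $x$ *bad* if both $a$ and $b$ occur at site $k$ in $\xi$-maximizers when $y_k=(x,q)$. Put

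$$g_\tau(x)=m((x,q,a),\tau)-m((x,q,b),\tau).$$

At a bad point, $g_\tau\ge-\xi$ for some $\tau$ and $g_{\tau'}\le\xi$ for some $\tau'$.

Property (L2) passes to $m(\cdot,\tau)$. Hence all bad points lie in the boxes of (A2). On each segment of such a box in its monotone direction, the $g_\tau$ are all monotone in the same sense, with slope at least $1/K-16K\lambda_0\ge1/(2K)$.

Suppose they increase, and let $x<x'$ be bad points on the segment. For suitable $\tau,\tau'$,

$$\frac{|x'-x|}{2K}\le g_\tau(x')-g_\tau(x)\le g_\tau(x')-g_{\tau'}(x')+2\xi.$$

The decreasing case is symmetric. So the bad part of the segment has length at most $2K(2\xi+\sup_x\operatorname{osc}_\tau g_\tau(x))$.

Place a mesh $x^0,x^1,\dots$ on the segment. Join consecutive points $(x^j,q,a)$, do the same for $b$, and join $(x^0,q,a)$ to $(x^0,q,b)$. These links have total $\varrho$-length at most $8K+1$. The supremum above is at most the sum of (6) over the links, plus an error that vanishes uniformly as the mesh is refined.

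Integrate over the segments, and sum over the boxes and over $q,a,b$. Regularity gives

$$\mu\big(\chi_k^{\xi,P,\alpha}\,\big|\,y_{-k}\big)\le C_1\xi+C_1\sum_{p\in P}J_{kp}+\sum_{l\ne k\text{ free}}J_{kl}\int\chi_l^{P,\alpha\otimes\beta}\,\Pi(d\beta)+o(1).$$

Here $\Pi$ has mass at most $C_1$ and does not depend on $y$.

Now bound $f_Q$ by $f_{Q\cup\{k\}}$, which does not depend on $y_k$, and take expectations. Each remaining indicator has one free site fewer. Induct on the number of free sites, and then refine the mesh. ∎

### 3.3. Conditioning on Success

Let $M(y)=\max_uH(y,u)$. For each $i$, choose $Y_i$ among $S_i$, $\{\bot\}$ and $\bar S_i$. Unless $H$ is fully local, allow $Y_i=\bar S_i$ for at most one $i$. In this subsection, states range over $\prod_iY_i$.

Fix $y^\circ$, and put $M_i^\circ(y_i)=M(y_i,y^\circ_{-i})$ and $\Psi=M-\sum_iM_i^\circ$. Let $\nu$ be a product of probability measures $\nu_i$ on $Y_i$ with densities at most $\frac32K^3$ on $S_i$. Define

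$$F(\nu)=\log\nu(e^\Psi),\qquad\mu=e^{\Psi-F(\nu)}\nu,\qquad\rho_i=\frac{e^\Psi}{\int e^\Psi\,d\nu_i}.$$

Let $E_ig=\int g\rho_i\,d\nu_i$, the conditional expectation given $y_{-i}$. The Gibbs sampler is $\mathcal G=N^{-1}\sum_iE_i$. Sites with $Y_i=\{\bot\}$ may be left out, with $N$ reduced accordingly.

For $i\notin P$, put

$$\Omega_i^P(y_i,y_i')=\operatorname{osc}_P\big[\Psi(y_i,\cdot)-\Psi(y_i',\cdot)\big].$$

Maximizing over inputs at $i$ and in $P$ does not enlarge a bound on mixed differences between $i$ and $P$. To see this, use the maximizers of the two positive terms, crosswise, in the two negative terms. So $\Omega_i^P$ is at most the maximum over $a,a'$ of the right side of (6), with $\zeta=(y_i,a)$ and $\zeta'=(y_i',a')$.

Taking $P=[N]\setminus\{i\}$ gives $\operatorname{osc}_i\Psi\le\lambda$. Hence $e^{-\lambda}\le\rho_i\le e^\lambda$, and $\mu$ is regular. For general $P$, sum the indicator terms over $a,a'$ and use (7). With $C_2=K^2C_1$,

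$$\mu\big(\Omega_i^P(y_i,y_i')\,f_{P\cup\{i\}}\big)\le\sum_{\gamma:i\to P}C_2^{|\gamma|-1}J_\gamma\,\mu(f_{P\cup\gamma}).\tag{8}$$

Since $1/\rho_i(y_i)=\int e^{\Psi(y_i')-\Psi(y_i)}\nu_i(dy_i')$, we also have

$$\operatorname{osc}_P\rho_i(y_i)\le2\int\Omega_i^P(y_i,y_i')\,\nu_i(dy_i').\tag{9}$$

Finally, set

$$R=\sum_{j\ge1}(2C_2)^{j-1}J^j,\qquad\Gamma=\big((1-9\lambda)I-8R\big)^{-1}.$$

These are commuting nonnegative symmetric matrices, with $\|R\|\le\lambda(1+C\lambda)$ and $\|\Gamma\|\le1+C\lambda$. Below, $\partial_j[\sigma]$ is the derivative in $\nu_j$ along a measure $\sigma$ of mass zero with bounded density relative to $\nu_j$. For a vector $b\ge0$, write $b(P)=\sum_{p\in P}b_p$.

**Lemma 3.8.** *Let $g$ be continuous.*

*(a) $\operatorname{osc}\mathcal G^ng\le N2^N\big(1-\frac1{2N}\big)^n\operatorname{osc}g$.*

*(b) If $\mu(\operatorname{osc}_Pg)\le b(P)$ for all $P$, then $|\partial_j\mu(g)[\sigma]|\le(1+C\lambda)\,|\sigma|\,(\Gamma b)_j$.*

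*(c) There is a symmetric $D\ge0$, independent of $\nu$, with $\|D\|\le\lambda(1+C\lambda)$ and $|\partial_i\partial_jF[\sigma,\sigma']|\le D_{ij}|\sigma||\sigma'|$ for $i\ne j$.*

*Proof.* We track the averaged oscillations $[g]_P=\mu(\operatorname{osc}_Pg)$ for all sets $P$ at once.

Suppose $i\in P$. Split $\rho_i$ into the constant $e^{-\lambda}$ and a nonnegative remainder of mass $1-e^{-\lambda}$. This gives $\operatorname{osc}_PE_ig\le E_i\operatorname{osc}_{P\setminus\{i\}}g+\lambda\operatorname{osc}_Pg$, so

$$[E_ig]_P\le[g]_{P\setminus\{i\}}+\lambda[g]_P.$$

Suppose $i\notin P$. Split $\rho_i$ into its infimum over $y_P$ and a remainder, whose mass is at most $\int\operatorname{osc}_P\rho_i\,d\nu_i$. Then

$$\operatorname{osc}_PE_ig\le E_i\operatorname{osc}_Pg+\operatorname{osc}_{P\cup\{i\}}g\int\operatorname{osc}_P\rho_i\,d\nu_i.$$

The functions $\operatorname{osc}_Qg$ form a monotone family. By (8) and (9),

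$$[E_ig]_P\le[g]_P+2\sum_{\gamma:i\to P}C_2^{|\gamma|-1}J_\gamma\,[g]_{P\cup\gamma}.$$

Now assume $[g]_P\le2^{|P|-1}b(P)$ for all $P$. A path $\gamma$ adds $|\gamma|$ sites to $P$. Summing over the paths that end at a given $p\in P$, and using $2C_2\lambda\le\frac12$, we get

$$2\sum_\gamma2^{|\gamma|}C_2^{|\gamma|-1}J_\gamma\le8\lambda,\qquad2\sum_\gamma2^{|\gamma|}C_2^{|\gamma|-1}J_\gamma\,b(\gamma\setminus P)\le8(Rb)_p.$$

For the second bound, among paths of length $n$, the site $j$ steps from $p$ contributes at most $\lambda^{n-j}(J^jb)_p$ to the sum of $J_\gamma b(\gamma\setminus P)$. Therefore

$$[\mathcal Gg]_P\le2^{|P|-1}\Big\{b(P)+\frac1N\Big[\Big(\frac{|P|-1}2-(1-9\lambda)|P|\Big)b(P)+8(Rb)(P)\Big]\Big\}.$$

For $|P|\ge1$, the coefficient of $b(P)$ inside the square brackets is at most $-(1-9\lambda)$. The matrix $W=I-N^{-1}\Gamma^{-1}$ is nonnegative and has norm at most $1-\frac1{2N}$. By iteration,

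$$[\mathcal G^ng]_P\le2^{|P|-1}(W^nb)(P).\tag{10}$$

For (a), take $P=[N]$ and $b\equiv\operatorname{osc}g$.

For (b), let $\phi=d\sigma/d\nu_j$. The derivative equals $\operatorname{Cov}_\mu(\phi,g)$. Since $\phi$ depends only on $y_j$, part (a) gives

$$\operatorname{Cov}_\mu(\phi,g)=\sum_{n\ge0}\mu\big(\phi\,(I-\mathcal G)\mathcal G^ng\big)=\frac1N\sum_{n\ge0}\mu\big(\phi\,(I-E_j)\mathcal G^ng\big).$$

Condition on $y_{-j}$. Because $\sigma$ has mass zero and $|\rho_j-1|\le2\lambda$, the $n$th term has absolute value at most $(1+C\lambda)|\sigma|[\mathcal G^ng]_{\{j\}}$. Now use (10) and $N^{-1}\sum_nW^n=\Gamma$.

For (c), note that $\partial_iF[\sigma]=\mu(g)$, where $g=\int\rho_i\,d\sigma$ depends neither on $y_i$ nor on $\nu_j$. The function $g/|\sigma|$ is an average of the differences

$$\rho_i(y_i)-\rho_i(y_i')=\rho_i(y_i')\big(e^{\Psi(y_i)-\Psi(y_i')}-1\big).$$

By (9), and (8) with $f\equiv1$, we have $[g]_P\le(1+C\lambda)|\sigma|\sum_{p\in P}R_{ip}$. Part (b) then gives the claim with $D=(1+C\lambda)\Gamma R$. ∎

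### 3.4. The Bellman Recursion

Put $\kappa=1-K^{-4}$ for safety and $\kappa=1$ otherwise.

**Proposition 3.9.** *Let $\eta\le\theta$, and let $H_{t+1}$ be $\lambda$-local. Then $H_t$ satisfies (L1) with a matrix of norm at most*

$$\kappa\lambda(1+C_3\lambda)+C_3\eta/\theta,\qquad C_3=C_3(K).$$

*The same holds for full locality, with $\kappa=1$.*

*Proof.* Fix a mixed difference at $k\ne l$. Denote its corners by $z^{ab}$, where $a\in\{0,1\}$ selects the value at $k$ and $b\in\{0,1\}$ the value at $l$. Write $\varrho=\varrho(z_k,z_k')$.

Apply Section 3.3 to $H_{t+1}$, with the smallest sets $Y_i$ that carry the four measures $\mathsf p_i^{z^{ab}}$. Only $l$, or $k$ and $l$ in the fully local case, can have $Y_i=\bar S_i$. Put

$$n_i^z=\mathsf p_i^z(e^{M_i^\circ}),\qquad\nu_i^z=e^{M_i^\circ}\mathsf p_i^z/n_i^z.$$

By (A1) and (L2), $\nu_i^z$ has density at most $e^{2\lambda_0}K^3$. Equation (2) becomes

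$$H_t(z)=\sum_i\log n_i^z+F(\nu^z).$$

*First differences.* Changing $z_k$ changes $\log p_i$ by at most $2\eta\varrho$ when $k\in\mathcal N_i$. The change of $\log p_k$ has oscillation at most $4\log K$, and at most $2K|x_k-x_k'|$ when only $x_k$ moves. For safety, the two measures at $k$ have the same support. Let $\mathsf A$ be the identity plus the adjacency matrix. By (1),

$$|\nu_i^{1b}-\nu_i^{0b}|\le\varrho\,(\kappa I+4\eta\mathsf A)_{ki},\qquad|\nu_i^{a1}-\nu_i^{a0}|\le(I+4\eta\mathsf A)_{il}.\tag{11}$$

*Shared sites.* Both changes affect site $i$ only if $k,l\in\mathcal N_i\cup\{i\}$. This forces $\mathsf A_{kl}=1$, and it happens for at most $K+1$ sites. We claim that the mixed differences of $\log n_i$ and $\nu_i$ are then $O(\eta\varrho)$.

If $i=l$, the differences in $a$ already have this size. Otherwise $\mathsf p_i^{a1}=e^{c_a}\mathsf p_i^{a0}$, with $|c_a|\le2\eta$ and $|c_1-c_0|\le4\eta\varrho$. The differences in $b$ are

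$$\log\nu_i^{a0}(e^{c_a})\qquad\text{and}\qquad\Big(\frac{e^{c_a}}{\nu_i^{a0}(e^{c_a})}-1\Big)\nu_i^{a0}.$$

Changing $a$ moves $c_a$ by $O(\eta\varrho)$. It moves $\nu_i^{a0}$ by $O(\varrho)$, and this change acts on functions of size $O(\eta)$. The claim follows.

*Interpolation.* Interpolate each $\nu_i$ bilinearly between its four corners, with parameters $s,s'\in(0,1)$. Since $e^F$ is linear in each $\nu_i$,

$$\partial_s\partial_{s'}F=\sum_{i\ne j}\partial_i\partial_jF[\partial_s\nu_i,\partial_{s'}\nu_j]+\sum_i\Big(\partial_iF[\partial_s\partial_{s'}\nu_i]-\partial_iF[\partial_s\nu_i]\,\partial_iF[\partial_{s'}\nu_i]\Big).$$

We have $|\partial_iF[\sigma]|\le|\sigma|$, and only shared sites contribute to the last sum. That sum is therefore $O(\eta\varrho)\mathsf A_{kl}$. Lemma 3.8(c) and (11) now give (L1) with the symmetric matrix

$$\kappa D+4\eta(\mathsf AD+D\mathsf A)+16\eta^2\mathsf AD\mathsf A+C\eta\mathsf A.$$

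Finally, $\|\mathsf A\|\le(K+1)/\theta$. ∎

*Proof of Theorem 3.2.* Start from $H_T=0$ and iterate Proposition 3.9, with $\eta_0$ small. In the first case of (3), $\kappa<1$ keeps $\lambda\le2C_3\eta_0/(1-\kappa)$ at all times. In the second case, each of the $T+1$ steps multiplies $\lambda$ by at most $1+1/T$ and adds at most $C_3\eta_0/T^2$. Every $H_t$ is then fully $\lambda$-local with $\lambda\le6C_3\eta_0/T$.

(a) Let $\mu_z$ be the probability measure proportional to $e^{M_{t+1}}\prod_i\mathsf p_i^z$. It is the measure $\mu$ associated with $\nu^z$, so it is regular. Let $\tilde{\mathbb E}$ refer to the process whose inputs $u_t$ follow $\pi$ and whose states $y_t$, including $y_0$, are drawn from these measures. The density of this process relative to the original one telescopes. Together with Jensen's inequality, this gives

$$\frac{\mathbb P^\pi(\varphi)}{V^*}=\tilde{\mathbb E}\exp\Big(-\sum_{t=0}^{T-1}\big[M_t(y_t)-H_t(y_t,u_t)\big]\Big)\ge\exp\Big(-\sum_{t=0}^{T-1}\tilde{\mathbb E}\big[M_t(y_t)-H_t(y_t,u_t)\big]\Big).$$

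Each bracket is at most $1+\log K$ times the number of sites at which $u_t$ differs from a chosen global maximizer.

A difference at $k$ implies $\chi_k^{\xi,P}(y_t)=1$ for $P=[N]\setminus B(k,r)$. Indeed, the subnetwork and the global maximizer correspond to two boundary values. The law of $y_t$ is a mixture of regular laws. By (7) with $f\equiv1$, this event has probability at most

$$C_1\xi+\theta^{r+1}\sum_{n\ge1}(C_1\lambda)^n.$$

For small $\lambda_0$ this proves (4).

(b) Write $\log V^*=\sum_k\log(V^*_{[k]}/V^*_{[k-1]})$. In the $k$th term, remove the sites outside $B(k,r)$ one at a time. Full locality of $H_{-1}$ bounds the total change by $\sum_{l:\,d(k,l)>r}J_{kl}\le\theta^{r+1}$. ∎

## 4. Compositional Reinforcement Learning

Theorem 3.2 accepts any learner for the neighborhood problems. On a general graph, however, a ball of logarithmic radius has polynomially many sites, so a table over its states is too large. We now avoid tables altogether.

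The learner knows $K$, the interconnection, the specifications with their live states, and the nominal states. It does not know the densities. It can sample initial states, and it can simulate one step of any subsystem from a chosen $(x_i,u_i,w_i)$. Simulator calls, label evaluations and real arithmetic have unit cost.

**Theorem 4.1.** *Assume (A1)–(A3), and (3) with $\theta=K^{-30}$. For every $\varepsilon\in(0,1)$ there are randomized algorithms that*

*(a) return a number in $[(1-\varepsilon)V^*,(1+\varepsilon)V^*]$ with probability at least $3/4$;*

*(b) compute online the inputs of a controller $\pi$ of radius $O(\log(2NT/\varepsilon))$ with $\mathbb P^\pi(\varphi)\ge(1-\varepsilon)V^*$.*

*Their total cost is at most $C(NT/\varepsilon)^C$ for safety and at most $C^T(N/\varepsilon)^C$ in general.*

Fix reference points $z_i^\circ\in Z_i$. For safety, use the same points at all times $0\le t<T$. If $B$ is the set of sites present in $z$, put

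$$\hat H_t(z)=H_t(z)-H_t(z_B^\circ),\qquad\Lambda_t(z)=\log\int\exp\big(\max_u\hat H_{t+1}(y,u)\big)\prod_i\mathsf p_i^z(dy_i).$$

By (2),

$$\hat H_t(z)=\Lambda_t(z)-\Lambda_t(z_B^\circ),\qquad\log V^*=\sum_{t=-1}^{T-1}\Lambda_t(z^\circ).\tag{12}$$

An *$s$-estimate* has additive error at most $s$ with probability at least $3/4$. Taking a median lowers the failure probability to $\beta$ at a cost factor $O(\log(2/\beta))$.

In the next two lemmas,

$$\delta\le\delta_0,\qquad\xi=\delta^{2/3},\qquad n\le\delta^{-1/10},\tag{13}$$

where $n$ is the number of sites present and $\delta_0=\delta_0(K)$ is small.

### 4.1. Maximizing over Joint Inputs

**Lemma 4.2.** *Let $y$ have a regular law. With $\delta^{-C}$ evaluations of $\hat H_t$, each accurate to $\xi/2$, one finds a $\xi$-maximizer of $H_t(y,\cdot)$, except on a set of $y$ of probability at most $\delta^{10}$.*

*Proof.* Number the sites present $1,\dots,n$, and let $y^j$ be $y$ with the sites after $j$ removed. Suppose a $\xi$-maximizer for $y^{j-1}$ is known. An exact maximizer for $y^j$ differs from it only on

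$$\mathcal U=\{j\}\cup\{l:\chi_l^{\xi,\{j\}}(y^j)=1\}.$$

We show that $\mathcal U$ is usually covered by a member of a short list.

Fix a set $S\not\ni j$. The functions $f_Q=\prod_{l\in S\setminus Q}\chi_l^{\xi,Q}$ form a monotone family. If $l$ is the first element of $S\setminus Q$, then $f_Q=\chi_l^{\xi,Q}f_Q$. Applying (7) with $P=Q$ either joins $l$ to $Q$ by a path or adds $l$ as a new root.

Iterate from $Q=\{j\}$. Each rooted forest arises at most once, so

$$\Pr(S\subseteq\mathcal U)\le\sum_{\mathcal F}(C_1\xi)^{\#\text{roots}-1}\prod_{e\in\mathcal F}C_1J_e.$$

The sum is over rooted forests that contain $S$ and have $j$ as a root.

Call a forest *small* if it has at most 30 roots and total $d$-length at most $\ell=\lceil15\log_2(1/\delta)\rceil$. Over trees with a given root, the sum of $\prod_e2C_1J_e\theta^{-d(e)}$ is at most 2. This follows by induction on depth from $e^{4C_1\lambda}\le2$. A forest with $v$ vertices contains at most $2^v$ sets $S$. Weight each extra root by $\delta^{-1/2}$. The probability that no small forest covers $\mathcal U$ is then at most

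$$(\theta^\ell+\delta^{15})\cdot4\exp\big(4C_1n\xi\delta^{-1/2}\big)\le\delta^{11}.$$

A small forest is covered by 30 walks of length at most $2\ell$ that start at sites present. There are at most $\delta^{-C}$ ways to choose these walks and the inputs on them. Try all of them and keep the best estimated value. If the list contains an exact maximizer, the choice is a $\xi$-maximizer. A union bound over $j$ completes the proof. ∎

### 4.2. A Multi-Level Bellman Step

The next lemma uses many coarse evaluations, but only a bounded number at the finest accuracy. This is what keeps the recursion over time from multiplying polynomial factors.

**Lemma 4.3.** *Let $s_j=2^{-j}\xi$, stopping at the first value that is at most $\delta/10$. One can compute $\Lambda_t(z)$ within $\delta$, with probability at least $0.9$, using*

- *at most $\delta^{-\omega_0}$ operations and $\xi/2$-estimates of $\hat H_{t+1}$, where $\omega_0=\omega_0(K)$;*
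- *at most $C(s_j/\delta)^4$ further $s_j$-estimates of $\hat H_{t+1}$ for each $j$.*

*All these estimates concern at most $n$ sites.*

*Proof.* For $k\le n$, let $M^k(y)$ be the maximum of $\hat H_{t+1}$ on the first $k$ sites present, with $M^0=0$. By (A1), (L1) and (L2), changing one coordinate changes $M^k$ by at most $C$, and $|M^k-M^{k-1}|\le C$.

*The coarse model.* Run Lemma 4.2 with medians of $\xi/2$-estimates. It returns an input $\tilde u$ and an estimate $\tilde M$ of its value. For the analysis, replace this output by an exact one whenever $\tilde u$ is not a $\xi$-maximizer or $\tilde M$ is off by more than $\xi$. Under a regular law this happens with probability at most $2\delta^{10}$.

Define $\bar M^k(y)=\log\mathbb Ee^{\tilde M}$, where the expectation is over the internal randomness. This is a deterministic function within $2\xi$ of $M^k$. Let $\bar\mu_k$ be proportional to $e^{\bar M^k}\prod_{i\le k}\mathsf p_i^z$, with normalizing constant $\bar{\mathcal Z}_k$. This law is regular.

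*Sampling.* To update site $i$, first obtain an estimate $\tilde M$ at the current state. Then repeatedly simulate subsystem $i$ from $z$. If the proposal is live, obtain a fresh estimate $\tilde M'$ there, and accept with probability $e^{\tilde M'-\tilde M-C}$. Each trial succeeds with probability bounded below, and the accepted value is exactly a Gibbs update for $\bar\mu_k$.

This update is within $4\xi$ in total variation of the update for $M^k$. By Lemma 3.8(a), after $Cn^2$ steps the laws from any two starting points are within $\frac14+Cn^2\xi\le\frac12$. Hence $Cn^2\log(1/\delta)$ steps give a sample within $\delta^{10}$ of $\bar\mu_k$.

Start the chain for $k$ from a sample of $\bar\mu_{k-1}$ and a live draw for site $k$. This initial law is at most $C\bar\mu_k$. The law of every later query point is then also at most a constant times $\bar\mu_k$.

*The coarse value.* Draw $y_{<k}$ from $\bar\mu_{k-1}$ and simulate site $k$. With independent estimates $\tilde M^k$ and $\tilde M^{k-1}$, form

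$$\mathbf 1\{y_k\text{ live}\}\,e^{\tilde M^k-\tilde M^{k-1}}.$$

This variable is at most $C$. Its mean is $(1+O(\xi^2))\,\bar{\mathcal Z}_k/\bar{\mathcal Z}_{k-1}$, which is at least $1/C$. Average $\delta^{-3}$ copies for each $k$. By Chebyshev's inequality and (13), we obtain $\log\bar{\mathcal Z}_n$ within $\delta/10$ with probability at least $0.99$.

*The correction.* Let $y\sim\bar\mu_n$. By (7) with $P=\emptyset$, the input $\tilde u$ is an exact maximizer except with probability $O(n\xi)$. It always loses at most $\xi$. Therefore

$$\Lambda_t(z)-\log\bar{\mathcal Z}_n=\log\bar\mu_n\big(e^{M^n-\bar M^n}\big)=\mathbb E\,\Xi+O(n\xi^2),\qquad\Xi=\hat H_{t+1}(y,\tilde u)-\tilde M.$$

The error term is at most $\delta/10$, and $|\Xi|\le\xi$.

Put $\Xi_0=0$. For $j\ge1$, define $\Xi_j$ by replacing $\hat H_{t+1}$ with a median of $s_j$-estimates that fails with probability at most $c(\delta/s_j)^4$. For the analysis, again replace failed values by exact ones. Then $|\Xi_j-\Xi_{j-1}|\le3s_j$, and the means of these differences sum to $\mathbb E\,\Xi$ within $\delta/10$.

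Estimate the $j$th mean from $\lceil C'(s_j/\delta)^3\rceil$ independent copies. The total variance is at most $(9\delta^2/C')\sum_j\delta/s_j=O(\delta^2/C')$. For large $C'$, the sampling error is at most $\delta/10$ with probability $0.99$. For small $c$, the chance that any of these medians fails is at most $0.01$.

*Accounting.* Cut each rejection loop off after $C\log(1/\delta)$ trials. The procedure calls Lemma 4.2 at most $\delta^{-4}$ times. Coarse replacements, cutoffs and inexact samples together affect the run with probability $O(\delta^6)$. The stated numbers of estimates follow. ∎

### 4.3. Forgetting the Horizon

**Lemma 4.4.** *For safety and $1\le m\le m'\le T$,*

$$|\hat H_{T-m}-\hat H_{T-m'}|\le CN\Big(\frac{1+\kappa}2\Big)^m.$$

*Proof.* Keep $m'-m$ fixed. First consider one isolated subsystem. Interpolate linearly between the two logarithmic values at the next step and use (1) as in (11). Each Bellman step then contracts the $\varrho$-Lipschitz constant of $h_{i,T-m'}-h_{i,T-m}$ by $\kappa$. This constant is at most $\lambda_0$ once $m\ge m_0(K)$. For such $m$, all the functions

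$$H^s=(1-s)H_{T-m}+sH_{T-m'},\qquad0\le s\le1,$$

are $\lambda$-local.

Fix a subnetwork. Let $\beta_m$ be the largest oscillation of $H^1-H^0$ in one coordinate, so that $\beta_m\le C$. Let $M^s=\max_uH^s$ and $g=(M^{s'}-M^s)/(s'-s)$ for $s'>s$. The function $g$ is an average of $H^1-H^0$ evaluated at maximizers of intermediate functions.

Changing $y_P$ alters such a maximizer only in $P$ and at sites with $\chi_l^P=1$. By (7), every regular $\mu$ satisfies

$$\mu(\operatorname{osc}_Pg)\le(1+C\lambda)\beta_m|P|.$$

Let $\mu_z^s$ be proportional to $e^{M^s}\prod_i\mathsf p_i^z$. By Lemma 3.8(b) and (11), changing one coordinate of $z$ changes $\mu_z^s(g)$ by at most $(\kappa+C\eta)(1+C\lambda)\beta_m$.

Let $s'\downarrow s$ and integrate over $s$. The integral is $H_{T-m'-1}(z)-H_{T-m-1}(z)$. For small $\eta_0$ we conclude that $\beta_{m+1}\le\frac{1+\kappa}2\beta_m$. Finally, pass from $z^\circ$ to $z$ one coordinate at a time. ∎

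### 4.4. Combining the Steps

*Proof of Theorem 4.1.* Let $c_m(n,\delta)$ be the cost of a $\delta$-estimate of $\hat H_{T-m}$ on at most $n$ sites, where $\delta\le1$. Put $\omega_1=\max\{3\omega_0,5\}$ and $\omega_2=4\omega_1+6$. Fix a large $n_1=n_1(K)$. We show, by induction on $m$ and then on $n$, that

$$c_m(n,\delta)\le C_4^m\,n^{\omega_2}\delta^{-\omega_1},\qquad C_4=C_4(K).\tag{14}$$

The case $m=0$ is trivial.

*Few sites: $n\le\max\{n_1,\delta^{-1/10}\}$.* Apply Lemma 4.3 to both terms in the first identity of (12), with accuracy $\delta'=\min\{\delta/2,\delta_0,n_1^{-10}\}$. By induction, the cost is at most

$$C\,C_4^{m-1}n^{\omega_2}\Big(\delta'^{\,-\omega_0-2\omega_1/3}+\sum_j(s_j/\delta')^4s_j^{-\omega_1}\Big)\le C\,C_4^{m-1}n^{\omega_2}\delta^{-\omega_1}.$$

This gives (14) once $C_4$ is large.

*Many sites: $n>\max\{n_1,\delta^{-1/10}\}$.* Write $\hat H_{T-m}(z)$ as a sum of at most $n$ differences, each in one coordinate $k$. Let $r\ge0$ be least with $\theta^{r+1}\le\delta/(2n)$. By (L1), removing the sites outside $B(k,r)$ changes the $k$th difference by at most $\delta/(2n)$. Since $\theta=K^{-30}$,

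$$|B(k,r)|\le K^{r+1}\le K(2n^{11})^{1/30}\le\sqrt n.$$

It suffices to compute $2n$ values on such balls, each within $\delta/(4n)$ and with failure probability at most $1/(8n)$. The cost is at most

$$Cn^2\,C_4^m\,n^{\omega_2/2}(4n/\delta)^{\omega_1}\le C_4^m\,n^{\omega_2}\delta^{-\omega_1}.$$

This proves (14).

In general $m\le T$, so a $\delta$-estimate of any $\hat H_t$ costs at most $C^T(N/\delta)^C$. For safety, Lemma 4.4 lets us cap $m$ at $O(\log(2N/\delta))$. The cost is then at most $C(N/\delta)^C$, whatever $T$ is.

For (a), estimate each of the $T+1$ terms of $\log V^*$ in (12) by Lemma 4.3, with $\delta=\min\{\delta_0,N^{-10},\varepsilon/(4T)\}$, and take medians.

For (b), take the least $r$ with $NT\theta^{r+1}\le\varepsilon/2$. Choose $\delta\le\min\{\delta_0,N^{-10}\}$, polynomially small, with $CNT\delta^{2/3}\le\varepsilon/2$. At each time, every site runs Lemma 4.2 on its ball, using medians of the estimates above.

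The proof of Theorem 3.2(a) applies to randomized policies, and it evaluates them only under regular laws. Failure of the maximization therefore adds at most $2\delta^{10}$ to each disagreement probability. Hence $\mathbb P^\pi(\varphi)\ge e^{-\varepsilon}V^*$. ∎

## 5. An Example

Transversality can be checked from the form of a model, without computing its value functions. Consider a linear analogue of the temperature and traffic networks of [LPK+22]:

$$x_i(t+1)=a\,x_i(t)+u_i(t)+\psi\sum_{j\in\mathcal N_i}x_j(t)+\sigma\varsigma_i(t).$$

Here $a\ne0$, $\sigma>0$, $|\psi|\le1$, and the $\varsigma_i(t)$ are independent standard Gaussian variables. The initial states are uniform on $[0,1]$, the nominal states are zero, and the specification is safety in $[0,1]$. Inputs come from a finite set $U\subset\mathbb R$ whose consecutive levels are at most $\Delta$ apart.

**Proposition 5.1.** *Suppose that*

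$$e^{\Delta^2/(8\sigma^2)}\,\mathbb E\min\{\tfrac12,\sigma^2\varsigma^2\}<\sigma^2.\tag{15}$$

*Then (A1) and (A2) hold with $K$ depending only on $a$, $\sigma$, $U$ and the maximum degree, and (A3) holds with $\eta$ proportional to $|\psi|$.*

The proof is in the Appendix. For every $\sigma$, condition (15) holds once the levels are close enough. For small $|\psi|$, Theorems 3.2(a) and 4.1 thus apply to these networks at all sizes and all horizons.

## 6. Conclusion

Under regularity, transversal switching and weak coupling, solutions of logarithmic-radius subnetworks compose into a controller within a factor $1-\varepsilon$ of the centralized optimum. For safety, the coupling threshold is independent of the horizon, and the controller can be run from subsystem simulators in polynomial time. Without transversality, such an approximation of the optimum is NP-hard.

The threshold is small and the polynomial degrees are large, so we make no numerical claim for the benchmarks of [LPK+22]. The proofs need a random initial state and densities bounded below. For automata specifications, the constant $K$ may itself depend on the horizon, and we do not know whether the factors $T^{-2}$ and $C^T$ are necessary.

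## 7. Appendix

### 7.1. Verification of the Example

*Proof of Proposition 5.1.* Assumptions (A1) and (A3) follow from the formula for the Gaussian density on a bounded set.

For (A2), let $v_t=\exp\max_uh_{i,t}$, and let $\phi_\sigma$ be the centered Gaussian density of variance $\sigma^2$. Then $h_{i,t}(x,u)=L_t(ax+u)$, where

$$L_t(m)=\log\int_0^1v_{t+1}(y)\phi_\sigma(y-m)\,dy,\qquad L_t''(m)=\frac{\operatorname{Var}_m-\sigma^2}{\sigma^4}.$$

Here $\operatorname{Var}_m$ is the variance of the law proportional to the integrand.

Put $c=e^{\Delta^2/(8\sigma^2)}$. We show by backward induction that $\tilde v_t/c\le v_t\le\tilde v_t$ for some log-concave $\tilde v_t$. This holds for $v_T=1$. Assume it at $t+1$.

By Caffarelli's contraction theorem [Caf00], a Gaussian law reweighted by a log-concave function is the image of that Gaussian under a 1-Lipschitz map. With the weight $\tilde v_{t+1}\mathbf 1_{[0,1]}$, the image lies in $[0,1]$. A variance is half the mean squared difference of two independent copies, so this law has variance at most $\mathbb E\min\{\frac12,\sigma^2\varsigma^2\}$.

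Passing to $v_{t+1}$ multiplies the variance by at most $c$. By (15),

$$-\sigma^{-2}\le L_t''\le-c'<0,$$

with $c'$ independent of $t$ and $T$.

The function $\tilde v_t(x)=\exp\max_{u\in\operatorname{conv}U}L_t(ax+u)$ is log-concave. A maximizing $u$ is either an endpoint, which lies in $U$, or a critical point. Rounding it to the nearest level loses at most $\Delta^2/(8\sigma^2)$ in the logarithm. This closes the induction.

For $u\ne u'$, the derivative of $L_t(ax+u)-L_t(ax+u')$ in $x$ has constant sign and absolute value at least $c'|a||u-u'|$. So (A2) holds with the single box $[0,1]$. ∎
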